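# The Nonsparsity Error Formula as a Lower Bound: Fourier and Mirror-Closed Cosine Supports

Claude

*Autonomous unpublished manuscript*

A nonsparse image can be fitted with $K$ transform coefficients using $N_A$ of its $MN$ pixels, chosen at random. Brajović et al. proposed that the expected squared error in these coefficients is $K(MN-N_A)/(N_A(MN-1))$ times the energy of the omitted ones. We ask whether any image can do better than this formula. We consider least squares on a fixed support that is either arbitrary in the Fourier domain or closed under index mirroring in the cosine domain. If $MN$ is large enough and the fit is unique with probability at least $1-c$, then the expected error of every image is at least $1+c(K-1)/N_A$ times the formula. Here $c>0$ is an absolute constant, and the order of the excess is optimal. We also find the sharp leading correction for small $K/N_A$, an explicit bound for all image sizes, and a weighted bound for arbitrary supports. No statistical model of the image is used.

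## 1. Introduction

When a signal is reconstructed under a sparsity assumption that it does not satisfy, the omitted components leak into the reconstructed ones. A noise model for missing samples [1] leads to a simple formula for this leakage. It was given for the discrete Fourier transform (DFT) in [2] and for the two-dimensional discrete cosine transform (2D-DCT) in [3]. The derivation rescales the noise of the initial estimate, which amounts to replacing a random Gram matrix by its mean.

The experiments in [3] agree closely with the formula, but the discrepancies have a common sign. For all eight images in Table 1 of that paper, the measured error is above the prediction, by 0.06 to 0.15 dB. This suggests a question: is the formula a floor that no image can get below?

Earlier results on least squares do not settle this. Upper bounds under logarithmic oversampling are given in [4]. The sandwich formula of misspecified regression [5] and the sketching formulas of [6] are asymptotic. Amplification of independent noise by randomly sampled Fourier matrices is studied in [7, 8]. The closest lower bound known to us is due to Mourtada [9]: with $m$ independent design points, $K$ parameters and independent Gaussian noise of variance $\sigma^2$, the risk is at least $\sigma^2K/(m-K+1)$.

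The results for independent noise rest on the trace of the inverse Gram matrix. In our setting, that trace controls only the average of the error over all positions of an omitted component. The omitted part of a given image is deterministic, and its contributions from different pixels could cancel.

We show that such cancellation cannot beat the formula for a natural class of supports, provided that the image is large enough and the fit is unique with high probability. The class contains all DFT supports. It also contains the DCT supports closed under the index mirroring that appears in the coupling effect of [3]. The bound holds for each image separately, needs no oversampling, and needs no bound on the condition number.

The main step is that the influence of one pixel on the fitted value at another is a positive semidefinite kernel, once the remaining pixels are fixed. A scalar antecedent is the nonnegativity of the mixed second moment of self-normalized independent, identically distributed variables [10]. We also use the pixel reordering behind Makhoul's fast DCT [11].

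Section 2 fixes the notation and Section 3 states the results. They are proved in Section 4. Section 5 evaluates the bounds and shows in what sense they are sharp. A moment calculation is deferred to the Appendix.

## 2. Basic Definitions

Write $n=MN$, $m=N_A$ and $u=n-m$. Throughout, $1\le K\le m<n$. The set $\Omega$ of available pixels is uniformly distributed over all sets of $m$ pixels.

The 2D-DCT basis functions at a pixel $x=(x_1,x_2)$ are $\varphi_M(x_1,p)\varphi_N(x_2,q)$, where $\varphi_M(x_1,0)=M^{-1/2}$ and

$$\varphi_M(x_1,p)=\sqrt{\frac2M}\cos\frac{\pi(2x_1+1)p}{2M},\qquad 0<p<M .$$

The 2D-DFT basis functions are $\chi_k/\sqrt n$, where $k=(p,q)$ and $\chi_k(x)=\exp\big(2\pi \mathrm i(px_1/M+qx_2/N)\big)$. Indices are read modulo $M$ and $N$.

Fix a support $\Pi$ of $K$ indices. It may depend on the image, for example through its $K$ largest coefficients, but not on $\Omega$. We call $\Pi$ **balanced** in either of two cases:

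- the transform is the DFT and $\Pi$ is arbitrary;
- the transform is the DCT and $\Pi$ is invariant under both $(p,q)\mapsto(M-p,q)$ and $(p,q)\mapsto(p,N-q)$.

Let $V$ be the $n\times K$ matrix of the basis functions indexed by $\Pi$. Denote its rows by $v_x$, and put $\ell_x=\|v_x\|^2$. An image $z$ decomposes as

$$z=V\mathbf C_K+y,\qquad V^*y=0 .$$

We call $y$ the tail. Its energy $\|y\|^2$ is the energy of the omitted coefficients.

A subscript $T$ restricts a vector or matrix to the rows in a pixel set $T$. The reconstruction $\mathbf C_R$ is any minimizer of $\|z_\Omega-V_\Omega \mathbf C\|$. The true error and the value proposed in [2, 3] are

$$\mathcal E=\mathbb E\|\mathbf C_R-\mathbf C_K\|^2,\qquad \mathcal E_0=\frac{Ku}{m(n-1)}\|y\|^2. \tag{1}$$

Finally, let $R=\mathbb E\operatorname{rank}V_\Omega$. If the reconstruction is unique with probability at least $1-c$, then $R\ge(1-c)K$.

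## 3. Lower Bounds on the Reconstruction Error Energy

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$, the support is balanced and $R\ge(1-c)K$, then every image satisfies*

$$\mathcal E\ \ge\ \Big(1+c\,\frac{K-1}{m}\Big)\mathcal E_0 . \tag{2}$$

*For a balanced support with $K=1$, we have $\mathcal E=\mathcal E_0$.*

Under these assumptions, the formula is therefore exact for a nonzero tail if and only if $K=1$. The next two theorems need no assumption on uniqueness.

**Theorem 2.** *Let the support be balanced.*

*(a) For every size and every image, $\mathcal E\ge\gamma^2\mathcal E_0$, where*

$$\gamma=\frac RK\Big(1-\frac1n\Big)\Big(\frac m{m+2}+\frac{mR}{(n+1)(m+1+R)}\Big). \tag{3}$$

*(b) There is an absolute constant $B\ge1$ such that, for $n\ge5$ and every image,*

$$\mathcal E\ \ge\ \Big[1+(K-1)\Big(\frac1m+\frac1n\Big)-B\frac{K^2}{m^2}\Big]\mathcal E_0 . \tag{4}$$

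For other DCT supports, the position of the tail energy matters. For $y\ne0$, define

$$W=\sum_x\ell_x|y_x|^2,\qquad \Gamma=\frac{nW}{K\|y\|^2}.$$

The quantity $\Gamma\mathcal E_0$ is the sandwich formula for this problem. Balanced supports have $\Gamma=1$.

**Theorem 3.** *Let $n\ge3$. For any orthonormal transform, any support and any nonzero tail,*

$$\mathcal E\ \ge\ \Big(\frac{m}{m+5+u\max_x\ell_x}\Big)^2\,\Gamma\,\mathcal E_0 . \tag{5}$$

*For the 2D-DCT we have $\ell_x\le4K/n$, so the first factor is at least $\big(m/(m+4K+5)\big)^2$.*

## 4. The Reconstruction Process and the Proofs

We first compare the reconstruction error with the noise in the initial estimate, and reduce balanced supports to the case of one omitted component. We then prove the positivity property and deduce the theorems.

### 4.1. Initial Estimate

For a pixel set $T$, put

$$G_T=V_T^*V_T,\qquad b_T=V_T^*y_T,\qquad P^T=V_TG_T^+V_T^*,\qquad F(T)=y_T^*P^Ty_T ,$$

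where $+$ denotes the pseudoinverse. The matrix $P^T$ is the orthogonal projector onto the range of $V_T$. Let $f_j$ be the mean of $F(T)$ over all sets of size $j$.

Set $\beta=G_\Omega^+b_\Omega$. By the normal equations, $\mathbf C_R-\mathbf C_K$ is the sum of $\beta$ and a vector in $\ker G_\Omega$, which is orthogonal to $\beta$. Hence $\mathcal E\ge\mathbb E\|\beta\|^2$, with equality if the reconstruction is always unique.

The vector $b_\Omega$ is the contribution of the tail to the initial estimate. The vectors $v_x^*y_x$ sum to zero. One given pixel is available with probability $m/n$, and two given pixels with probability $m(m-1)/(n(n-1))$. Therefore

$$\mathbb E\|b_\Omega\|^2=\frac{mu}{n(n-1)}\,W. \tag{6}$$

Since $F(\Omega)=b_\Omega^*\beta$, the Cauchy–Schwarz inequality gives, for $W>0$,

$$\mathcal E\ \ge\ \mathbb E\|\beta\|^2\ \ge\ \frac{n(n-1)}{mu\,W}\,f_m^2 . \tag{7}$$

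### 4.2. Reduction to a Monocomponent Tail

Following [11], reorder a coordinate by setting $x_1=2i$ for $0\le i<M/2$ and $x_1=2M-1-2i$ for $M/2\le i<M$. Then $2x_1+1\equiv\pm(4i+1)\pmod{4M}$. For $0<p<M$, the functions $\varphi_M(\cdot,p)$ and $\varphi_M(\cdot,M-p)$ become multiples of

$$\cos\Big(\frac{2\pi pi}{M}+\frac{\pi p}{2M}\Big)\quad\text{and}\quad\sin\Big(\frac{2\pi pi}{M}+\frac{\pi p}{2M}\Big).$$

Their complex span is that of the Fourier modes $\pm p$, including when $p=M/2$. The constant mode is unchanged.

Apply this reordering to both coordinates. A balanced DCT support then spans the same space as the DFT support with the same indices. Reordering preserves the distribution of $\Omega$. A unitary change of basis in the span preserves $\|\beta\|$, $F$, $\ell_x$ and the rank. It is thus enough to treat the DFT, for which $\ell_x=K/n$.

In the DFT case, translating all pixels multiplies $V$ on the right by a diagonal unitary matrix. It also preserves the distribution of $\Omega$. The Hermitian forms $y\mapsto\mathbb E\|\beta\|^2$ and $y\mapsto f_m$ are therefore translation invariant, and so they are diagonal in the Fourier basis.

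Consequently, for Theorems 1 and 2 it suffices to bound $\mathbb E\|\beta\|^2$ when

$$y=\chi_l,\quad l\notin\Pi .\qquad\text{Then } |y_x|=1,\quad W=K,\quad \mathcal E_0=\frac{nKu}{m(n-1)} . \tag{8}$$

### 4.3. Coupling of Two Pixels

In this subsection $V$ and $y$ are arbitrary. Let $h_j$, $d_j$ and $J_j$ be the means, over sets $T$ of size $j$, of

$$\sum_{x\in T}P^T_{xx}|y_x|^2,\qquad \sum_{\substack{x,x'\in T\\ x\ne x'}}\bar y_xP^T_{xx'}y_{x'},\qquad \sum_{x\in T}\frac{P^T_{xx}}{1+P^T_{xx}}|y_x|^2 ,$$

respectively. Thus $f_j=h_j+d_j$ and $J_j\le h_j$. Any cancellation between pixels is contained in $d_j$.

**Lemma 4.** *For $0\le j\le n-1$ and real $t$,*

$$\frac{n-j-1}{j+2}\,d_{j+2}+J_{j+1}+2t\,d_{j+1}+t^2\,\frac{j+1}{n-j}\,f_j\ \ge\ 0 . \tag{9}$$

*The first term is omitted when $j=n-1$.*

*Proof.* Replace every $G_T^+$ by $(G_T+\lambda I)^{-1}$ with $\lambda>0$. The resulting matrices $P^T$ converge to the original ones as $\lambda\to0$, so it suffices to prove this regularized version.

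Fix $T$ of size $j$, with complement $U$. For $x,x'\in U$, put

$$S=(G_T+\lambda I)^{-1},\qquad \kappa_{xx'}=v_xSv_{x'}^*,\qquad g_x=\frac1{1+\kappa_{xx}} .$$

The matrix $\kappa$ is positive semidefinite. Define, also for $x=x'$,

$$Q_{xx'}=\frac{\kappa_{xx'}}{(1+\kappa_{xx})(1+\kappa_{x'x'})-|\kappa_{xx'}|^2}=\sum_{i\ge0}(g_xg_{x'})^{i+1}\kappa_{xx'}|\kappa_{xx'}|^{2i}. \tag{10}$$

The series converges because $|\kappa_{xx'}|^2\le\kappa_{xx}\kappa_{x'x'}$.

By the Woodbury identity, for $X\subset U$ the $X\times X$ block of $P^{T\cup X}$ is $I-(I+\kappa_{X\times X})^{-1}$. Taking $|X|=2$ and $|X|=1$ gives

$$Q_{xx'}=P^{T\cup\{x,x'\}}_{xx'}\quad(x\ne x'),\qquad Q_{xx}=\frac{\kappa_{xx}}{1+2\kappa_{xx}}=\frac{P^{T\cup\{x\}}_{xx}}{1+P^{T\cup\{x\}}_{xx}} . \tag{11}$$

By Schur's theorem, entrywise products of positive semidefinite matrices are positive semidefinite. This applies to every term of the series (10). Keeping only the first term, and setting $w=\sum_{x\in U}g_xv_x^*y_x$, we obtain

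$$y_U^*Qy_U\ \ge\ w^*Sw\ \ge\ -2t\operatorname{Re}(w^*Sb_T)-t^2F(T).$$

The second step is the inequality $(w+tb_T)^*S(w+tb_T)\ge0$.

The Sherman–Morrison identity gives $g_xv_xSv_{x'}^*=P^{T\cup\{x\}}_{xx'}$ for $x\in U$ and $x'\in T$. Hence

$$y_U^*Qy_U+2t\operatorname{Re}\sum_{x\in U}\sum_{x'\in T}\bar y_xP^{T\cup\{x\}}_{xx'}y_{x'}+t^2F(T)\ \ge\ 0 . \tag{12}$$

Average over $T$ and use (11). The result is

$$\frac{(n-j)(n-j-1)}{(j+1)(j+2)}\,d_{j+2}+\frac{n-j}{j+1}\big(J_{j+1}+2t\,d_{j+1}\big)+t^2f_j\ge0 ,$$

which is (9). ∎

To return to a single sample size, we use the standard monotonicity of the mean training error. Let

$$L(T)=\|y_T\|^2-F(T)=\min_{\mathbf C}\|y_T-V_T\mathbf C\|^2 .$$

For $|T|=j+1$, using the minimizer for $T$ on each set $T\setminus\{x\}$ gives $\sum_{x\in T}L(T\setminus\{x\})\le jL(T)$. The mean of $\|y_T\|^2/|T|$ does not depend on $|T|$. It follows that $f_j/j$ is nonincreasing.

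Take $j=m$ and $t=1$ in (9), and substitute $d_j=f_j-h_j$. The terms containing $f$ sum to at most

$$\frac{f_m}{m}\Big(u-1+2(m+1)+\frac{m(m+1)}u\Big)=\frac{n(n+1)}{mu}\,f_m .$$

We conclude that

$$f_m\ \ge\ \frac{mu}{n(n+1)}\Big(\frac{u-1}{m+2}\,h_{m+2}+2h_{m+1}-J_{m+1}\Big), \tag{13}$$

where the first term in parentheses is omitted if $u=1$.

### 4.4. Nonsparse Image Reconstruction

*Proof of Theorem 2(a).* Assume (8). Then $h_j$ is the mean rank of $V_T$ over sets of size $j$. It is nondecreasing in $j$, and $h_m=R$. Concavity of $s\mapsto s/(1+s)$ gives

$$J_j\le\frac{j\,h_j}{j+h_j}. \tag{14}$$

Hence

$$2h_{m+1}-J_{m+1}\ \ge\ h_{m+1}+\frac{h_{m+1}^2}{m+1+h_{m+1}}\ \ge\ R+\frac{R^2}{m+1+R}.$$

Substituting into (13),

$$f_m\ \ge\ \frac{muR}{n(n+1)}\Big(\frac{n+1}{m+2}+\frac R{m+1+R}\Big)=\gamma\,\frac{Ku}{n-1}. \tag{15}$$

Now (7) and (8) give the claim. ∎

*Proof of Theorem 3.* We may assume $W>0$. Let $x\in T$ with $\ell_x>0$. Since $v_x^*$ lies in the range of $G_T$, the Cauchy–Schwarz inequality gives $P^T_{xx}\ge\ell_x^2/(v_xG_Tv_x^*)$.

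Let $T$ be uniform of size $j\in\{m+1,m+2\}$, with $j\le n$. Since $\sum_{x'}|v_xv_{x'}^*|^2=\ell_x$,

$$\mathbb E\big[v_xG_Tv_x^*\mid x\in T\big]=\ell_x^2+\frac{j-1}{n-1}(\ell_x-\ell_x^2)\le\ell_x\Delta,$$

where

$$\Delta=\min\Big\{1,\ \frac{m+1+u\max_x\ell_x}{n-1}\Big\}.$$

Jensen's inequality yields $h_j/j\ge W/(n\Delta)$. Using $J_{m+1}\le h_{m+1}$ in (13), we get $f_m\ge muW/(n(n+1)\Delta)$. By (7),

$$\mathcal E\ \ge\ \Big(\frac{m(n-1)}{n(n+1)\Delta}\Big)^2\,\Gamma\,\mathcal E_0 .$$

For $n\ge3$ we have $n(n+1)/(n-1)\le(n-1)+4$. Thus $\Delta\, n(n+1)/(n-1)\le m+5+u\max_x\ell_x$, which proves (5). ∎

For the remaining proofs, assume (8) and put

$$\hat w(\xi)=\frac1m\sum_{x\in\Omega}\chi_\xi(x).$$

For $k,k'\in\Pi$, define $e_k=\hat w(l-k)$, $Z_{kk'}=\hat w(k'-k)$ for $k\ne k'$, and $Z_{kk}=0$. Then

$$G_\Omega=\frac mn(I+Z),\qquad b_\Omega=\frac m{\sqrt n}\,e,\qquad \beta=\sqrt n\,\tilde\beta,\quad\text{where }\tilde\beta=(I+Z)^+e .$$

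Let $\mu_i=\mathbb E\,e^*Z^ie$. By (6), $\mu_0=\mathcal E_0/n$. We must therefore bound $\mathbb E\|\tilde\beta\|^2/\mu_0$ from below. The following lemma is proved in the Appendix.

**Lemma 5.** *For $n\ge5$ there is a number $A\in[1,2]$ such that, with absolute implied constants,*

$$\frac{\mu_1}{\mu_0}=\frac{(K-1)(u-m)}{m(n-2)},\qquad \frac{\mu_3}{\mu_0}=O\Big(\frac{K^2}{m^2}\Big),$$

$$\frac{\mu_2}{\mu_0}=A\,\frac{(K-1)(m-1)(u-1)\,n}{m^2(n-2)(n-3)}+O\Big(\frac{K^2}{m^2}\Big).$$

*In particular, $\mu_2\le B'\mu_0$ for an absolute constant $B'\ge1$.*

*Proof of Theorem 2(b).* For $s>-1$,

$$\frac1{(1+s)^2}-(1-2s+3s^2-4s^3)=\frac{s^4(5+4s)}{(1+s)^2}\ge0 .$$

The vector $e$ lies in the range of the positive semidefinite matrix $I+Z$. The spectral theorem therefore gives

$$\mathbb E\|\tilde\beta\|^2\ge\mu_0-2\mu_1+3\mu_2-4\mu_3 .$$

By Lemma 5,

$$\frac{\mathbb E\|\tilde\beta\|^2}{\mu_0}\ge1+\frac{K-1}{m(n-2)}\Big[3\Big(1-\frac1m\Big)(u-1)-2(u-m)\Big]-O\Big(\frac{K^2}{m^2}\Big).$$

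The bracket is at least $n+m-3n/m$. The term $3n/m$ contributes $O(K/m^2)$, and (4) follows. ∎

*Proof of Theorem 1.* If $K=1$, then $Z=0$ and the reconstruction is unique, so $\mathcal E=\mathcal E_0$.

Let $K\ge2$ and $n\ge5$. Put

$$a=\frac1{4B},\qquad \varepsilon=\frac a8,\qquad \theta=\frac RK .$$

We take $c\le1/4$, so that $\theta\ge1-c\ge3/4$. There are three cases. In the last two, it suffices to obtain the factor $1+c$, because $K-1\le m$.

*Case 1: $K\le am$.* Here $BK^2/m^2\le K/(4m)\le(K-1)/(2m)$. Thus (4) implies (2).

*Case 2: $K>am$ and $m\ge\varepsilon n$.* Now $am/2\le R\le m$. Hence $R/(m+1+R)\ge a/6$, and $m/(n+1)\ge\varepsilon/2$. By (3),

$$\gamma\ \ge\ \theta\Big(1-\frac1n\Big)\Big(1-\frac2{\varepsilon n}+\frac{\varepsilon a}{12}\Big)\ \ge\ (1-c)\Big(1+\frac{\varepsilon a}{24}\Big)$$

for all $n$ above an absolute constant. If $c$ is small enough, then $\gamma^2\ge1+c$, and Theorem 2(a) applies.

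*Case 3: $K>am$ and $m<\varepsilon n$.* Apply (9) with $j=m-2$ and $t=0$. Together with (14) and $h_{m-1}\le R$, this gives

$$f_m=R+d_m\ \ge\ R\Big(1-\frac{m(m-1)}{(u+1)(m-1+R)}\Big).$$

The right side is at least $Ru/(n-1)$ whenever $(u+1)(R-1)\ge m(m-2)$. This condition holds, because $R-1\ge K/4\ge am/4$ and $u\ge n/2$, so that $(u+1)(R-1)\ge\varepsilon mn\ge m^2$. Since $F(\Omega)=m\,e^*\tilde\beta$, we have shown that

$$\mathbb E\,e^*\tilde\beta\ge\theta\mu_0 .$$

Let $\zeta=e-\alpha Ze$ with $0<\alpha\le1$. From $Z\tilde\beta=e-\tilde\beta$ we get $\zeta^*\tilde\beta=(1+\alpha)e^*\tilde\beta-\alpha\|e\|^2$. Taking expectations in $\|\tilde\beta\|^2\ge2\operatorname{Re}\zeta^*\tilde\beta-\|\zeta\|^2$ yields

$$\mathbb E\|\tilde\beta\|^2\ \ge\ \mu_0-2(1+\alpha)(1-\theta)\mu_0+2\alpha\mu_1-\alpha^2\mu_2 .$$

We have $K-1\ge am/2$ and $u-m\ge3n/4$, so Lemma 5 gives $\mu_1\ge a\mu_0/4$. With $\alpha=a/(4B')$,

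$$\frac{\mathbb E\|\tilde\beta\|^2}{\mu_0}\ \ge\ 1-4c+\frac{a^2}{16B'}\ \ge\ 1+c$$

for small enough $c$. All restrictions on $c$ and $n$ are absolute, so the theorem is proved. ∎

**Remark 6 (exceptional pixel sets).** Theorem 2(a) does not depend on very rare, ill-conditioned choices of $\Omega$. By Section 4.2 and (15), every tail on a balanced support satisfies $f_m\ge\gamma Ku\|y\|^2/(n(n-1))$. Also $0\le F\le\|y\|^2$. Apply the Cauchy–Schwarz inequality on any event of probability at least $1-\delta$. That event alone contributes at least

$$\Big(\max\Big\{0,\ \gamma-\frac{\delta\,n(n-1)}{Ku}\Big\}\Big)^2\mathcal E_0$$

to the expected error. This bound covers orthogonal matching pursuit (OMP) whenever it selects the given balanced support with probability at least $1-\delta$.

**Remark 7 (independently available pixels).** Suppose that each pixel is available independently with probability $\rho\in(0,1)$. Let $f,h,d,J$ be the corresponding means, and put $\sigma=(1-\rho)/\rho$. Averaging (12) with $t=1$ gives

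$$\sigma^2d+\sigma(J+2d)+f\ge0 .$$

Since $d=f-h$ and $J\le h$, this implies $f\ge(1-\rho)h$. In this model $\mathbb E\|b_\Omega\|^2=\rho(1-\rho)W$, and Section 4.2 still applies. For balanced supports of every size, we obtain

$$\mathcal E\ \ge\ \Big(\frac RK\Big)^2\,\frac{K(1-\rho)}{\rho n}\,\|y\|^2 .$$

## 5. Numerical Values and Examples

The values below are calculated from closed expressions. No simulations are used.

*Example 1 (the block size of [3]).* Take $M=N=16$ and $m=154$, which is about 60% of the pixels. If $R=K$, then (3) gives $\gamma>1$ for every $K\ge5$.

Consider the DCT support $\Pi=\{1,2,14,15\}^2$, with $K=16$. After reordering, a function in its span is a trigonometric polynomial of degree at most two in each variable. If it is not identically zero, it is nonzero on at least $12\cdot12=144$ pixels. Only 102 pixels are missing, so $R=K$. We find $\gamma^2>1.079$. For every image with a nonzero tail, the expected error on this support exceeds the formula by more than 0.33 dB.

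*Example 2 (one missing pixel).* Let $m=n-1$ and let the support be balanced. If $x$ is the missing pixel, then $\beta=-v_x^*y_x/(1-\ell_x)$. Hence

$$\mathcal E=\frac{K}{(n-K)^2}\|y\|^2=\Big(1+\frac{K-1}{n-K}\Big)^2\mathcal E_0 .$$

For $K\le n/2$, the factor is at most $1+6(K-1)/m$. The order of the excess in (2) therefore cannot be improved.

*Example 3 (the constant in (4)).* Let $K=K_1K_2$, where $K_1$ divides $M$ and $K_2$ divides $N$. Let $\Pi$ consist of the pairs $(p,q)$ with $p$ a multiple of $M/K_1$ and $q$ a multiple of $N/K_2$. This support is balanced for both transforms.

Its span consists of the functions that are constant on each of $K$ cells of $n/K$ pixels. The tail has mean zero on each cell, and least squares takes the sample mean on each sampled cell. If $X$ is the number of available pixels in one cell, then

$$\mathbb E\|\beta\|^2=\|y\|^2\;\mathbb E\Big[\frac{n/K-X}{X(n/K-1)};\ X\ge1\Big]. \tag{16}$$

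Fix $K$, and let $n\to\infty$ with $m/n\to\rho\in(0,1)$. The variable $X$ is hypergeometric, with mean $m/K$ and variance $m(K-1)u/(K^2(n-1))$. It satisfies $\Pr(|X-m/K|\ge s)\le2\exp(-2s^2/m)$ [12]. Expanding $1/X$ about the mean gives

$$\mathbb E\Big[\frac1X;\ X\ge1\Big]=\frac Km\Big(1+\frac{(K-1)u}{m(n-1)}+O(m^{-3/2})\Big).$$

Use the minimum-norm reconstruction, and suppose that $\|\mathbf C_K\|=O(\|y\|)$. Empty cells have exponentially small probability, so

$$\frac{\mathcal E}{\mathcal E_0}=1+(K-1)\Big(\frac1m+\frac1n\Big)+O(m^{-3/2}).$$

The leading correction in (4) is thus attained at every sampling ratio.

*Example 4 (the assumptions of Theorem 1).* Some condition on the rank is needed. Take $K=m=2$ in (16), with the minimum-norm reconstruction and $\|\mathbf C_K\|=o(\|y\|)$. As $n\to\infty$, we get $R/K\to3/4$ and $\mathcal E/\mathcal E_0\to5/8$.

Some condition on the DCT support is also needed. Let $M\ge3$ be odd, $\Pi=\{(1,0)\}$ and $m>N$. The basis function vanishes exactly on the central row, so the reconstruction is always unique. A nonzero tail supported on that row has $\mathcal E=0<\mathcal E_0$. Theorem 3 accounts for this through $\Gamma=0$.

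## 6. Conclusions

For balanced supports, sufficiently large images and reconstructions that are unique with high probability, the error formula of [2, 3] is a lower bound for every image. It is exact for one reconstructed coefficient. Otherwise it is too small by a relative amount of at least a constant times $(K-1)/N_A$. On arbitrary DCT supports, the weighted formula remains a lower bound up to a factor $1-O(K/N_A)$.

We have not computed $c$ or $n_0$. We also have not proved that $\mathcal E\ge\mathcal E_0$ in every uniquely solvable balanced case with $n<n_0$. At those sizes, Theorem 2(a) gives an explicit substitute. The supports in the experiments of [3] are selected by OMP and need not be balanced, so Theorem 1 does not by itself account for the table that prompted the question.

## Appendix

### Moments of the Missing-Pixel Noise

We prove Lemma 5. Let $p_j$ be the probability that $j$ given distinct pixels are all available. Then $p_j\le(m/n)^j$.

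For partitions of $\{1,\dots,r\}$, with $r\le5$, write $\pi\le\tau$ if $\pi$ refines $\tau$, and let $|\pi|$ be the number of blocks. Define $\omega_\pi$ recursively by

$$p_{|\tau|}=\sum_{\pi\le\tau}\omega_\pi .$$

Each $\omega_\pi$ is a linear combination, with bounded coefficients, of the $p_j$ with $j\ge|\pi|$. Hence $\omega_\pi n^{|\pi|}=O(m^{|\pi|})$.

Let $\xi_1,\dots,\xi_r$ be nonzero frequencies with sum zero. Expand the product below as a sum over $r$-tuples of pixels. A tuple whose pattern of equal entries is $\tau$ has weight $p_{|\tau|}$. Substituting the definition of $\omega_\pi$ and using orthogonality of the characters gives

$$m^r\,\mathbb E\prod_{i=1}^r\hat w(\xi_i)=\sum_\pi\omega_\pi\,n^{|\pi|}, \tag{A.1}$$

where the sum runs over the partitions in which the frequencies of every block sum to zero. Such partitions have no singleton blocks.

Replacing $\Omega$ by its complement changes the sign of each character sum. In estimates we may therefore apply (A.1) to the smaller of the two sets. Its size is $\nu=\min(m,u)\le2mu/n$. We will use the consequence

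$$\frac{K^3\nu}{m^4}\le\frac{2K^2}{m^2}\,\mu_0 . \tag{A.2}$$

The quantity $e^*Z^ie$ is a sum over closed walks $l,k_0,\dots,k_i,l$, with $k_0,\dots,k_i\in\Pi$ and consecutive vertices distinct. Each walk contributes the product of $\hat w$ over its $i+2$ increments. These increments are nonzero and sum to zero.

*Case 1: $i=1$.* There are $K(K-1)$ walks. Only the partition with one block contributes, and its coefficient is

$$p_1-3p_2+2p_3=\frac{mu(u-m)}{n(n-1)(n-2)}.$$

This gives the stated value of $\mu_1/\mu_0$.

*Case 2: $i=2$.* There are at most $K^3$ walks. The partition with one block contributes $O(K^3\nu/m^4)$ in total. A partition into two pairs has coefficient

$$p_2-2p_3+p_4=\frac{m(m-1)u(u-1)}{n(n-1)(n-2)(n-3)},$$

which is symmetric in $m$ and $u$. The three pairings require, respectively,

$$k_1=l,\qquad k_2=k_0,\qquad k_2=l+k_1-k_0 .$$

The first condition is impossible. The second holds for exactly $K(K-1)$ walks, and the third for at most $K(K-1)$ walks. Together with (A.2), this gives the formula for $\mu_2/\mu_0$. Since $K\le m$, that expression is bounded by an absolute constant.

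*Case 3: $i=3$.* There are at most $K^4$ walks. The partition with one block contributes $O(K^4\nu/m^5)$ in total.

Every other contributing partition consists of a pair and a triple. The condition that two specified increments sum to zero is a linear equation in which one of $k_0,\dots,k_3$ has coefficient $\pm1$. It therefore holds for at most $K^3$ walks. The ten partitions of this type contribute $O(K^3\nu^2/m^5)$.

Since $K\le m$ and $\nu\le m$, we get $\mu_3=O(K^3\nu/m^4)$. Now (A.2) completes the proof. ∎
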